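# The Trade-off Between Unexplained Samples and Lost Atoms in Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2\le k<m$, and let $A$ have $m$ unit columns and a lower restricted isometry bound of order $2k$. For polynomially many random $k$-sparse codes, any $m$-column dictionary that misses $t$ columns of $A$ fails on a fraction at least $\left[\binom{m-1}{k}-\binom{m-1-t}{k}\right]/\binom mk$ of the samples, up to a prescribed sampling error. This holds without noise, and with small noise if the competing dictionary is well conditioned. For no $t<m$ do other codes guarantee more. With small noise and an arbitrary competitor of any width, we prove a bound whose correction term is governed by the density of graphs without short cycles. The correction has the right order when $k$ is fixed, $t=\lfloor m/2\rfloor$, and the isometry bound has odd order above $2k$.

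**Index Terms**

Dictionary learning, sparse coding, stability, outliers, partial recovery, list decoding, girth

## I. Introduction

Uniqueness theorems for sparse coding say that a dictionary $B$ which fits *every* sample generated by $A$ contains the columns of $A$, up to order and scale. HS2011 [Hillar and Sommer, arXiv:1106.3616] proves this for $k\binom mk^2$ noiseless samples. Theorem 1 of the draft CT ["Chaz's Theorem"] states the extension to small noise. GH2019 [Garfinkle and Hillar, arXiv:1606.06997] proves that extension with $m(k-1)\binom mk+m$ samples, and recovers some of the columns when $B$ has fewer than $2m$ of them.

This paper asks what remains when $B$ fits only *a fraction* of the samples, possibly a small minority. The conclusion of CT is the endpoint of the resulting trade-off (Corollary 1). For random codes, $k\geq2$, and noise below an explicit threshold, we prove the following.

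1. For $m$-column competitors we determine the whole trade-off curve, provided the data are noiseless or $B$ is well conditioned (Theorems 1(a) and 2(a)).
2. An arbitrary $m$-column $B$ that fits a fraction $\eta$ of the samples contains at least $(\eta/2)^{1/k}m$ columns of $A$, with error linear in the noise. Here $m/k$ and the sample size must be large in terms of $\eta$. This gives list decoding when most of the data are adversarial (Corollary 2).
3. Arbitrarily small noise changes the answer for ill-conditioned $B$. For fixed $k$ and an isometry bound of odd order above $2k$, finding the size of the change at $t=\lfloor m/2\rfloor$ is equivalent to the Erdős girth problem (Corollary 3).

The closest work on outliers is [Gribonval, Jenatton and Bach, arXiv:1407.5155], which finds a local minimum near an incoherent dictionary when the outliers have limited energy. [Bhaskara and Tai, arXiv:1905.12091] allow outliers but guarantee the quality of the fit rather than the columns. The closest work on partial recovery is [Peng, Kleinberg and Garg, arXiv:2610.05794, Theorem 2]. It shows that prevalent columns are recovered by well-conditioned dictionaries of nearly optimal population loss. Polynomial sample sizes without outliers appear in [Cohen and Gillis, arXiv:1808.08765] for complete dictionaries and in [Awasthi and Vijayaraghavan, arXiv:1804.08603] under restricted isometry assumptions.

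The plan of matching supports and then intersecting their spans comes from HS2011, CT and GH2019. Our main addition is a weighted count that works when most supports have no match.

## II. Definitions

Throughout, $2\le k<m\le m'$, $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times m'}$. Write $[m]=\{1,\dots,m\}$, and let $\mathbb R^S$ be the space of vectors supported in $S$. The spans of the columns of $A$ indexed by $S$ and of $B$ indexed by $T$ are $V_S$ and $W_T$. Unmarked norms are Euclidean, and $\Pi_W$ is the orthogonal projection onto $W$. With $\binom uv=0$ for $u<v$, put
$$p=\frac km,\qquad s=m'-m,\qquad \omega=\frac{\binom{m'}k}{\binom mk},\qquad q_t=\frac{\binom{m-t}k}{\binom mk},\qquad \rho_t=q_1-q_{t+1}. \tag{1}$$
Thus $q_t\le(1-t/m)^k$ is the probability that a uniform $k$-set avoids $t$ given indices.

*Definition 1:* For $\alpha\in(0,1]$, a matrix $A$ has the *$(\ell,\alpha)$-lower-RIP* if $\|Ax\|\ge\alpha\|x\|$ for every $\ell$-sparse $x$ [CT; after Candès and Tao, "Decoding by linear programming"].

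*Definition 2:* $B$ *recovers* $A_j$ at accuracy $\delta$ if $A_j$ is within $\delta$ of a multiple of a column of $B$. Otherwise $B$ *misses* $A_j$.

*Definition 3:* Given codes $a_1,\dots,a_N$ and $\varepsilon\ge0$, $B$ *explains* sample $i$ if $\operatorname{dist}(Aa_i,W_T)\le2\varepsilon$ for some $k$-set $T$. The fraction of samples not explained is $f=f(A,B,\varepsilon)$.

To relate this to data $y_1,\dots,y_N$, call $y_i$ an *inlier* if $\|y_i-Aa_i\|\le\varepsilon$. Say that $B$ *fits* $y_i$ if $\operatorname{dist}(y_i,W_T)\le\varepsilon$ for some $k$-set $T$. Then $B$ explains every inlier that it fits. Nothing is assumed about the other $y_i$.

*Definition 4:* $\Gamma_\ell(m)$ is the largest ratio of edges to vertices in a simple graph with at most $m$ edges and no cycle of length less than $\ell$. For $\ell\ge2k$, set
$$\kappa=8\,\Gamma_\ell(m)\,p\,\min\{k,\;5+\ln(1/p)\}. \tag{2}$$

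A path shows that $\Gamma_\ell(m)\ge3/4$. A graph on $d$ vertices with no cycle of length at most $2r$ has at most $d^{1+1/r}$ edges [Alon, Hoory and Linial, "The Moore bound for irregular graphs"]. Hence $\Gamma_\ell(m)\le m^{1/\lceil\ell/2\rceil}\le m^{1/k}$, and
$$\kappa\le12\,p^{1-1/k}\,(5+\ln(1/p)).$$
In particular $\kappa\to0$ as $m/k\to\infty$, uniformly in $k\ge2$.

*Definition 5:* $\mu_S$ is the uniform distribution on the unit ball of $\mathbb R^S$, and $\mu$ is the average of $\mu_S$ over all $k$-sets $S\subseteq[m]$.

## III. Robust Partial Uniqueness Theorem

**Theorem 1:** There is an absolute constant $c_0$ with the following property. Fix $2\le k<m\le m'$ and $\gamma\in(0,1)$, and draw
$$N\ge c_0\,\gamma^{-2}\,k\,m'^2\ln(m'/\gamma) \tag{3}$$
codes independently from $\mu$. With probability at least $1-e^{-m}$, the following holds simultaneously for all choices below.

Let $A\in\mathbb R^{n\times m}$ have unit columns and the $(\ell,\alpha)$-lower-RIP, where $\ell\ge2k$. Let $\varepsilon\ge0$ satisfy
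$$\delta:=C\varepsilon\le\frac{\alpha}{km^2},\qquad\text{where}\quad C=\frac{128\,\omega\,k^{3/2}}{\alpha\gamma}. \tag{4}$$
Suppose $B\in\mathbb R^{n\times m'}$ misses at least $t\ge1$ columns of $A$ at accuracy $\delta$.

(a) The bound
$$f\ge\rho_t-\frac{ps}{t}-\gamma \tag{5}$$
holds in each of these cases:

- (i) $\delta=0$;
- (ii) $B$ has unit columns and the $(k,\beta)$-lower-RIP with $\beta>2\sqrt k\,\delta/\alpha$;
- (iii) $s=0$ and $t=1$.

(b) With no further condition on $B$,
$$f\ge(1-q_t)\left(1-\kappa\left(1+\frac st\right)\right)-\gamma. \tag{6}$$

When $m'=m$ we have $\omega=1$, and (5) reads $f\ge\rho_t-\gamma$.

**Corollary 1:** The conclusion of Theorem 1 in CT holds for $k\ge2$ with $N=O(km^4\log m)$ and stability constant $O(k^{3/2}m/\alpha)$.

*Proof:* Take $m'=m$ and $\gamma=1/(2m)$, and note that $\rho_1=\frac{k(m-k)}{m(m-1)}\ge\frac1m$. If all samples are inliers and $B$ fits them, then $f=0$, so by case (iii) no column is missed. By Lemma 6, distinct columns of $A$ are recovered by distinct columns of $B$. The multiples are nonzero because $\delta<1$. Thus $\|(A-BPD)e_j\|\le C\varepsilon$ for all $j$, for some permutation matrix $P$ and invertible diagonal $D$.

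CT also compares $B$ with any other fitting matrix $A'$ having unit columns. The same conclusion applies to $A'$, with diagonal entries of modulus at least $1-\delta\ge1/2$. So each column of $A'$ is within $4C\varepsilon$ of a nonzero multiple of the corresponding column of $B$. ■

**Corollary 2:** In the setting of Theorem 1, let $m'=m$ and $\eta\in(0,1]$.

(a) If $\eta\ge2(\kappa+\gamma)$, every $B$ that explains at least $\eta N$ samples recovers at least $(\eta/2)^{1/k}m$ columns of $A$ at accuracy $C\varepsilon$. In particular it misses at most $\frac mk\ln\frac2\eta$.

(b) Suppose $\eta^2\ge8(\kappa+\gamma)$ and at least $\eta N$ of the $y_i$ are inliers. From the $y_i$ and $k,m,\varepsilon,\eta$ alone one can form a list of at most $2/\eta$ matrices, one of which recovers at least $(\eta^2/8)^{1/k}m$ columns at accuracy $C\varepsilon$.

*Proof:* If $B$ misses $t\ge1$ columns, (6) gives $\eta\le q_t+\kappa+\gamma$. Hence $(1-t/m)^k\ge\eta/2$, which is (a).

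For (b), as long as some $n\times m$ matrix fits at least $\eta N/2$ of the remaining $y_i$, add it to the list and delete those points. There are at most $2/\eta$ rounds. Fewer than $\eta N/2$ inliers survive, since otherwise $A$ could be chosen. Some listed matrix therefore fits at least $\eta^2N/4$ inliers, and (a) applies to it. ■

*Proof of Theorem 1:* Put $\Delta=\alpha\delta/(8k)$. Call a $k$-set $S\subseteq[m]$ *matched* if some $k$-set $T\subseteq[m']$ satisfies
$$\operatorname{dist}(Ax,W_T)\le\Delta\|x\|\quad\text{for all }x\in\mathbb R^S. \tag{7}$$
Let $g$ be the fraction of $k$-sets that are matched, and let
$$F=\Big\{a\in\mathbb R^m:\ \min_{|T|=k}\operatorname{dist}(Aa,W_T)\le2\varepsilon\Big\}. \tag{8}$$
A union bound over $T$ and Lemma 4 give
$$\mu(F)\le g+\binom mk^{-1}\sum_T\ \sum_{S\text{ unmatched}}\mu_S\{a:\operatorname{dist}(Aa,W_T)\le2\varepsilon\}\le g+\frac\gamma2 .$$
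On the event of Lemma 5, which does not depend on $A$, $B$ or $\varepsilon$, we have $1-f\le\mu(F)+\gamma/2$. Therefore $f\ge1-g-\gamma$, and Lemma 1 finishes the proof. ■

**Lemma 1 (Main Lemma):** Let $A$ have unit columns and the $(\ell,\alpha)$-lower-RIP with $\ell\ge2k$. Let $0\le\delta\le\alpha/(km^2)$, and let $g$ be the fraction of sets matched in the sense of (7) with $\Delta=\alpha\delta/(8k)$. If $B$ misses at least $t\ge1$ columns at accuracy $\delta$, then
$$1-g\ge(1-q_t)\big(1-\kappa(1+s/t)\big). \tag{9}$$
In cases (i)–(iii) of Theorem 1 we also have
$$1-g\ge\rho_t-ps/t. \tag{10}$$

*Proof of Lemma 1:* For each matched $S$ fix a set $T=\pi(S)$ satisfying (7). Call a nonempty $R\subseteq[m']$ *active* if it is contained in some $\pi(S)$, and define its *core* by
$$K(R)=\bigcap\{S:\ S\text{ matched},\ R\subseteq\pi(S)\}. \tag{11}$$
Enlarging an active set can only enlarge its core. By Lemma 2, $|K(R)|\ge|R|$. We write $K(b)$ for $K(\{b\})$.

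For $h\in[m]$ let $Q_h$ be the set of active indices $b$ with $K(b)=\{h\}$. Let $Q_*$ consist of the other active indices, and put $M=\{h:Q_h=\emptyset\}$. By Lemma 2(b), $M$ contains the index of every missed column. The right side of (10) is nondecreasing in $t$, and so is the positive part of the right side of (9). Except in case (iii), which we treat separately, we may therefore assume $t=|M|$. Counting the columns of $B$ gives
$$|Q_*|+\sum_{h\notin M}(|Q_h|-1)\le t+s. \tag{12}$$
Let $S$ be a uniform $k$-set and $X=|S\cap M|$. Put $w=1/X$ when $X\ge1$, and $w=0$ otherwise. Then
$$g\le q_t+\mathbb E\big[wX\,\mathbf 1_{S\text{ matched}}\big]. \tag{13}$$

*Step 1: cases (i) and (ii).* Fix a matched $S$, and let $R$ consist of those $b\in\pi(S)$ whose cores avoid $M$. These cores lie in $S\setminus M$. We claim that $|R|\le k-X$.

In case (i), Lemma 2 shows that the columns indexed by $R$ are independent and lie in $V_{S\setminus M}$, which proves the claim. In case (ii), Lemma 2(c) gives, for nonzero $x\in\mathbb R^R$,
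$$\operatorname{dist}(Bx,V_{S\setminus M})\le\frac{2\delta}\alpha\|x\|_1<\beta\|x\|\le\|Bx\|,$$
and the claim follows from Lemma 6.

Hence at least $X$ indices $b$ have $K(b)\subseteq S$ and $K(b)\cap M\ne\emptyset$. All of them belong to $Q_*$, by the definition of $M$. Using (13), then (12) and Lemma 3(a),
$$g\le q_t+\sum_{\substack{b\in Q_*\\K(b)\cap M\neq\emptyset}}\mathbb E\big[w\mathbf 1_{K(b)\subseteq S}\big]\le q_t+\frac{t+s}t\,\sigma_t,$$
where $\sigma_t=1-q_t-\rho_t\le p$. This is (10).

*Step 2: reduction of (9) to a single set $Q_h$.* For arbitrary $B$, nearly parallel columns in $Q_h$ can span directions far from $A_h$, and these must be counted too. For matched $S$ put $r_h=|\pi(S)\cap Q_h|$ and $r_*=|\pi(S)\cap Q_*|$. For unmatched $S$ set these to zero. If $r_h\ge1$ then $h\in S\setminus M$, so at most $k-X$ of the $r_h$ are nonzero. Since $r_*+\sum_hr_h=k$ for matched $S$,
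$$X\,\mathbf 1_{S\text{ matched}}\le r_*+\sum_{h\notin M}(r_h-1)_+. \tag{14}$$
Define the positive linear functional $L(\phi)=t\,\mathbb E[w\phi]/(1-q_t)$. Lemma 3(b) says that
$$L(\mathbf 1_{U\subseteq S})\le2p^{|U|-1}\quad\text{for every nonempty }U\subseteq[m]. \tag{15}$$
In particular $L(r_*)\le2p|Q_*|\le\kappa|Q_*|$. It suffices to prove
$$L\big((r_h-1)_+\big)\le\kappa\,(|Q_h|-1)\quad\text{for each }h\notin M. \tag{16}$$
Indeed, (12)–(14) then give $g\le q_t+(1-q_t)\kappa(t+s)/t$, which is (9).

Fix $h$ and write $r=r_h$, $d=|Q_h|$ and $\Gamma=\Gamma_\ell(m)$. If $d=1$, both sides of (16) vanish. Assume $d\ge2$.

*Step 3: pairs, and a graph without short cycles.* Every active pair in $Q_h$ has a core that contains $h$ and has at least two elements. Let $\Lambda$ be the set of $j\neq h$ such that some such pair has core exactly $\{h,j\}$. Choose one such pair for each $j\in\Lambda$. The chosen pairs form a simple graph on $Q_h$ with $|\Lambda|\le m$ edges.

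Suppose this graph has a cycle of length $c<\ell$, with edges belonging to $j_1,\dots,j_c$. By Lemma 2(b), each of $A_h,A_{j_1},\dots,A_{j_c}$ is within $\delta$ of the span of the $c$ columns of $B$ on the cycle. These are $c+1\le\ell$ distinct columns of $A$, contradicting Lemma 6. Thus $|\Lambda|\le\Gamma d$.

If $r\ge2$, then $S$ contains the core of an active pair in $Q_h$. There are $|\Lambda|$ such cores of size two, and at most $\binom d2$ larger ones. Also $h\in S$. By (15),
$$L(\mathbf 1_{r\ge2})\le\min\{2,\ 2\Gamma dp+d^2p^2\}\le(2\Gamma+\sqrt2)\,dp\le4\Gamma dp. \tag{17}$$
Since $r\le k$, it follows that $L((r-1)_+)\le4\Gamma dp\,k$.

*Step 4: larger subsets.* Let $\nu=\max\{2,\lceil\ln(1/p)\rceil\}$. Every active $\nu$-subset of $Q_h$ has a core of size at least $\nu$, so (15) gives $L\big(\binom r\nu\big)\le2\binom d\nu p^{\nu-1}$. For $r\ge\nu$ we have $r^\nu\le\nu^\nu\binom r\nu$. Therefore
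$$L(r^\nu\mathbf 1_{r\ge\nu})\le2(ed)^\nu p^{\nu-1}.$$
Hölder's inequality and $L(\mathbf 1_{r\ge\nu})\le2$ now yield
$$L(r\mathbf 1_{r\ge\nu})\le2e\,d\,p^{1-1/\nu}\le2e^2dp\le20\,\Gamma dp.$$
We have $(r-1)_+\le(\nu-2)\mathbf 1_{r\ge2}+r\mathbf 1_{r\ge\nu}$ and $\nu-2\le\ln(1/p)$. Together with (17), this gives
$$L((r-1)_+)\le4\Gamma dp\,(5+\ln(1/p)).$$
Combining this with Step 3 and $d\le2(d-1)$ proves (16), and hence (9).

*Step 5: case (iii).* Here $m'=m$. Suppose that $1-g<\rho_1=\binom{m-2}{k-1}/\binom mk$. The map $\pi$ is injective, because $|K(\pi(S))|\ge k$. So its image omits fewer than $\binom{m-2}{k-1}$ of the $k$-sets.

Each $b$ then lies in more than $\binom{m-1}{k-1}-\binom{m-2}{k-1}=\binom{m-2}{k-2}$ sets $\pi(S)$. Thus $b$ is active and its core is a singleton. For $b\ne b'$, exactly $\binom{m-1}{k-1}+\binom{m-2}{k-1}$ of the $k$-sets meet $\{b,b'\}$, so more than $\binom{m-1}{k-1}$ sets $\pi(S)$ do. The corresponding sets $S$ have no common element, whence $K(b)\ne K(b')$. It follows that $M=\emptyset$, although a column is missed. This contradiction proves (10). ■

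**Lemma 2:** In the setting of Lemma 1, let $R$ be active.

(a) The columns of $B$ indexed by $R$ are independent, and $|K(R)|\ge|R|$.

(b) If $|K(R)|=|R|$, then $\operatorname{dist}(A_j,W_R)\le\delta$ for all $j\in K(R)$.

(c) Every $y\in W_R$ satisfies $\operatorname{dist}(y,V_{K(R)})\le(2\delta/\alpha)\|y\|$.

*Proof of Lemma 2:* For matched $S$, the map $x\mapsto\Pi_{W_{\pi(S)}}Ax$ is injective on $\mathbb R^S$, by (7) and $\Delta<\alpha$. It is therefore a bijection onto $W_{\pi(S)}$, and the columns indexed by $\pi(S)$ are independent.

Fix a matched $S$ with $R\subseteq\pi(S)$. For $y\in W_R$, let $x\in\mathbb R^S$ be its preimage, so that $\|y-Ax\|\le\Delta\|x\|$. Let $\bar x$ be the restriction of $x$ to $K(R)$.

For $j\in S\setminus K(R)$, choose a matched $S'$ with $j\notin S'$ and $R\subseteq\pi(S')$. Let $x'\in\mathbb R^{S'}$ be the preimage of $y$ for $S'$. Since $x-x'$ is $2k$-sparse,
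$$\alpha\|x-x'\|\le\Delta(\|x\|+\|x'\|)\le2\Delta\|x\|+\Delta\|x-x'\|.$$
As $\Delta\le\alpha/3$, we get $|x_j|\le\|x-x'\|\le3\Delta\|x\|/\alpha$. Summing over $j$ gives $\|x-\bar x\|_1\le\frac38\delta\|x\|$, and in particular $\|\bar x\|\ge\|x\|/2$. Because $A$ has unit columns and $\Delta\le\delta/8$,
$$\|y-A\bar x\|\le\Delta\|x\|+\|x-\bar x\|_1\le\tfrac12\delta\|x\|\le\delta\|\bar x\|. \tag{18}$$
By (18), the linear map $y\mapsto\bar x$ from $W_R$ to $\mathbb R^{K(R)}$ is injective, which proves (a). If $|K(R)|=|R|$ it is also onto, and taking $\bar x=e_j$ in (18) proves (b). Finally, $\|y\|\ge(\alpha-\delta)\|\bar x\|\ge\alpha\|\bar x\|/2$, so (18) gives (c). ■

**Lemma 3:** Let $M\subseteq[m]$ have size $t\ge1$, and let $S$, $X$, $w$ be as in (13). Put
$$\sigma_t=1-q_t-\rho_t=\Big[\tbinom{m-1}{k-1}-\tbinom{m-1-t}{k-1}\Big]\Big/\tbinom mk\le p.$$

(a) If $|U|\ge2$ and $U$ meets $M$, then $\mathbb E[w\mathbf 1_{U\subseteq S}]\le\sigma_t/t$.

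(b) For every nonempty $U$, we have $\mathbb E[w\mathbf 1_{U\subseteq S}]\le2p^{|U|-1}(1-q_t)/t$.

*Proof of Lemma 3:* The two expressions for $\sigma_t$ agree by Pascal's rule. We may assume $|U|\le k$.

First suppose that $j\in U\cap M$. Put $U'=U\setminus\{j\}$, $M'=M\setminus U'$, $t'=|M'|$ and $X'=|S\cap M'|$. When $U'\subseteq S$ we have $X=X'+t-t'$, and $X'\le t'$ then gives $X'/t'\le X/t$. By symmetry among the elements of $M'$,
$$\mathbb E[w\mathbf 1_{U\subseteq S}]=\mathbb E\Big[w\,\frac{X'}{t'}\,\mathbf 1_{U'\subseteq S}\Big]\le\frac1t\Pr(U'\subseteq S,\ X'\ge1). \tag{19}$$
For (a), shrink $U$ to a pair containing $j$. The last probability is then $\sigma_{t'}\le\sigma_t$.

For (b), note that $\Pr(U'\subseteq S)\le p^{|U'|}$. Given $U'\subseteq S$, the complement of $S$ is a uniform $(m-k)$-subset of $[m]\setminus U'$. It contains $M'$ with probability
$$\binom{m-k}{t'}\Big/\binom{m-|U'|}{t'}\ge q_{t'}\ge q_t.$$
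So when $U$ meets $M$, (19) proves (b) without the factor $2$.

If $U$ avoids $M$, let $\tau$ transpose one element of $U$ with one element of $M$. For $S\supseteq U$ we have $|\tau S\cap M|\in\{X,X+1\}$, so $w(S)\le2w(\tau S)$. Hence $\mathbb E[w\mathbf 1_{U\subseteq S}]\le2\,\mathbb E[w\mathbf 1_{\tau U\subseteq S}]$, and $\tau U$ meets $M$. ■

**Lemma 4:** Let $A$ and $\varepsilon$ be as in Theorem 1. For every $k$-set $T$, the subspace $W=W_T$ satisfies
$$\sum_{S\text{ unmatched}}\mu_S\{a:\operatorname{dist}(Aa,W)\le2\varepsilon\}\le\frac{\gamma}{2\omega}.$$

*Proof of Lemma 4:* If $\varepsilon=0$, each term is the measure of a proper subspace of $\mathbb R^S$, and so vanishes. Assume $\varepsilon>0$. Let $J_S$ be the restriction of $(I-\Pi_W)A$ to $\mathbb R^S$, and put $P_S=\mu_S\{\|J_Sa\|\le2\varepsilon\}$.

If $J_S$ has at least $c$ singular values above $\theta>0$, then
$$P_S\le(4\sqrt k\,\varepsilon/\theta)^c. \tag{20}$$
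To see this, let $v_j$ be the volume of the unit ball of $\mathbb R^j$. The event confines $c$ orthonormal coordinates to $[-2\varepsilon/\theta,2\varepsilon/\theta]$, so $P_S\le(4\varepsilon/\theta)^cv_{k-c}/v_k$. An inscribed cylinder shows that $v_j\ge2j^{-1/2}(1-1/j)^{(j-1)/2}v_{j-1}\ge v_{j-1}/\sqrt j$, and (20) follows.

Let $c(S)$ be the number of singular values of $J_S$ above $\alpha/2$. Then $\|J_Sx\|\le\frac\alpha2\|x\|$ on a subspace $E_S\subseteq\mathbb R^S$ of codimension $c(S)$. Let $S_0$ minimize $c$ among the unmatched sets; if there are none, there is nothing to prove.

For another unmatched $S$, the spaces $E_{S_0}$ and $E_S\cap\mathbb R^{S\setminus S_0}$ are orthogonal. Every $x$ in their sum is $2k$-sparse and satisfies $\operatorname{dist}(Ax,W)\le\frac\alpha{\sqrt2}\|x\|$. By Lemma 6,
$$\big(k-c(S_0)\big)+\big(|S\setminus S_0|-c(S)\big)\le k.$$
Hence $|S\setminus S_0|\le2c(S)$.

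Put $z=8\sqrt k\,\varepsilon/\alpha=\delta\gamma/(16k\omega)$. By (4), $(km)^2z\le\gamma/(16\omega)$. At most $(km)^u$ sets $S$ have $|S\setminus S_0|=u$, so (20) gives
$$\sum_{\substack{S\text{ unmatched}\\S\ne S_0}}P_S\le\sum_{u\ge1}(km)^uz^{\lceil u/2\rceil}\le2\sum_{c\ge1}\big((km)^2z\big)^c\le\frac\gamma{4\omega}.$$
Since $S_0$ is unmatched, $J_{S_0}$ has a singular value above $\Delta=16\sqrt k\,\omega\varepsilon/\gamma$. So (20) also gives $P_{S_0}\le\gamma/(4\omega)$. ■

**Lemma 5:** Under (3), with probability at least $1-e^{-m}$, every set $F$ of the form (8) satisfies $\frac1N|\{i:a_i\in F\}|\le\mu(F)+\gamma/2$.

*Proof of Lemma 5:* We use two standard results.

- Any $r$ real polynomials of degree at most $D$ in $v\ge2$ variables have at most $(50Dr)^v$ sign patterns in $\{-,0,+\}^r$ [Warren; Pollack and Roy; see Matoušek, *Lectures on Discrete Geometry*, Theorem 6.2.1].
- If a class of sets cuts out at most $Z$ subsets from any $N$ points, then with probability at least $1-8Ze^{-N\lambda^2/32}$ all its empirical frequencies are within $\lambda$ of their probabilities [Vapnik and Chervonenkis; see Devroye, Györfi and Lugosi, *A Probabilistic Theory of Pattern Recognition*, Theorem 12.5].

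The set $F$ depends only on $\varepsilon$ and the inner products among the columns of $A$ and $B$. We may thus take $n=m+m'$, which leaves at most $5m'^2$ real parameters. Write $G$ for the Gram determinant, with $G(\emptyset)=1$. Then $a\in F$ exactly when some $T$ with $|T|\le k$ satisfies
$$G(B_T)>0\quad\text{and}\quad G(B_T,Aa)-4\varepsilon^2G(B_T)\le0.$$
Membership of $N$ fixed points is therefore decided by the signs of at most $(N+1)(m'+1)^k$ polynomials in the parameters, each of degree at most $2k+2$. Thus $\ln Z=O\big(m'^2(k\ln m'+\ln N)\big)$. For large enough $c_0$, (3) gives $8Ze^{-N\gamma^2/128}\le e^{-m}$. ■

**Lemma 6** [compare CT, Lemma 6]**:** Let $J$ be a linear map, and let $E$ and $W$ be subspaces with $\operatorname{dist}(Jx,W)<\|Jx\|$ for all nonzero $x\in E$. Then $\dim E\le\dim W$. In particular, if $A$ has the $(\ell,\alpha)$-lower-RIP and $c\le\ell$ of its columns lie within $\delta<\alpha/\sqrt m$ of $W$, then $c\le\dim W$.

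*Proof of Lemma 6:* The hypothesis makes $\Pi_WJ$ injective on $E$. For the second claim, a nonzero $x$ supported on those columns has $\operatorname{dist}(Ax,W)\le\delta\|x\|_1<\alpha\|x\|\le\|Ax\|$. ■

## IV. Can other codes do better?

The following constructions apply to every choice of codes. Let $M,H\subseteq[m]$ be disjoint sets of sizes $t,u\ge1$, and let $S$ be a uniform $k$-set.

**Theorem 2:** Let $a_1,\dots,a_N\in\mathbb R^m$ be any $k$-sparse vectors, and let $t+u\le m$.

(a) Let $A$ have unit columns and the $(2k,\alpha)$-lower-RIP, and let $m'\ge m+(u-1)t$. Some $B$ misses $t$ columns at every accuracy below $\alpha/\sqrt2$, and yet
$$f(A,B,0)\le\Pr(S\cap M\ne\emptyset,\ S\cap H=\emptyset)=q_u-q_{u+t}. \tag{21}$$

(b) Suppose some simple graph has $d$ vertices, $t$ edges and no cycle of length at most $\ell$, and let $m'\ge m-t+ud$. There is an $A\in\mathbb R^{(m-t+d)\times m}$ with unit columns, any $\ell$ of them independent, with the following property. For every $\varepsilon>0$, some $B$ misses $t$ columns at accuracy $1/2$, and yet
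$$f(A,B,\varepsilon)\le\Pr\big(|S\cap M|>|S\cap H|\big). \tag{22}$$

For $u=1$, the right side of (21) is $\rho_t$. So when $m'=m$, the value $\rho_t$ in (5) is optimal for every $1\le t<m$.

**Corollary 3:** Fix $k\ge2$ and an odd $\ell>2k$. Let $m$ be large in terms of $k$, let $m'\ge m$ and $t=\lfloor m/2\rfloor$, and take codes satisfying Theorem 1 with $\gamma=1/m$. Consider all $A,\alpha,\varepsilon,B$ allowed there for which $B$ misses at least $t$ columns. Let $\mathcal E_0$ and $\mathcal E_+$ be the suprema of $1-f-q_t$ over those with $\varepsilon=0$ and $\varepsilon>0$, respectively. Up to factors depending only on $k$,
$$\mathcal E_0\asymp\min\Big\{1,\frac{m'}{m^2}\Big\},\qquad \mathcal E_+\asymp\min\Big\{1,\frac{\Gamma_\ell(m)\,m'}{m^2}\Big\}. \tag{23}$$
The order of $\mathcal E_+$ is attained at arbitrarily small $\varepsilon>0$.

Deleting $t$ columns of $A$ leaves a fraction $q_t$ of the supports intact. So (23) measures how much more a competitor can explain without those columns.

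*Proof of Theorem 2:* Enlarge the support of each $a_i$ to a $k$-set $S_i$. In each part, averaging over the pair $(M,H)$ gives a choice for which the fraction of the $S_i$ in the displayed event is at most its probability. Fix that choice. We pad $B$ with zero columns when necessary.

(a) Let $B$ consist of the $A_j$ with $j\notin M$ and the $A_j+A_h$ with $j\in M$, $h\in H$. (A similar substitution appears as feature absorption in Peng, Kleinberg and Garg, following Chanin et al.) The lower-RIP puts each $A_j$ with $j\in M$ at distance at least $\alpha/\sqrt2$ from every multiple of a column of $B$.

If $S_i$ avoids $M$, sample $i$ is explained by the unchanged columns. If $S_i$ contains some $h\in H$, then $V_{S_i}$ is spanned by the $k$ columns $A_j+A_h$ ($j\in S_i\cap M$) and $A_j$ ($j\in S_i\setminus M$). This proves (21).

(b) Take an orthonormal basis consisting of vectors $A_j$ for $j\notin M$ and vectors $\xi_x$ indexed by the vertices. Identify $M$ with the edge set, and put $A_j=(\xi_x-\xi_y)/\sqrt2$ for the edge $j=xy$. Any set of at most $\ell$ edges is a forest, so any $\ell$ columns of $A$ are independent.

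For $0<\tau\le1$, let $B$ consist of the $A_j$ with $j\notin M$ and the $A_h+\tau\xi_x$ for all $h\in H$ and all vertices $x$. Each $A_j$ with $j\in M$ is at distance at least $\sqrt3/2$ from every multiple of such a column.

Suppose $|S_i\cap M|\le|S_i\cap H|$. Assign to each edge $j=xy$ in $S_i$ its own element $h\in S_i\cap H$. As in the difference quotients familiar from border rank, the columns $A_h+\tau\xi_x$ and $A_h+\tau\xi_y$ span a plane that contains $A_j$ and passes within $\tau$ of $A_h$. Use these two columns for the pair $\{j,h\}$, and the unchanged columns for the rest of $S_i$. The resulting $k$ columns approximate $Aa_i$ within $\tau\|a_i\|_1$. For small $\tau$ this is at most $2\varepsilon$ for all $i$, which proves (22). ■

*Proof of Corollary 3:* Write $\Gamma=\Gamma_\ell(m)$. By (5) and (6),
$$\mathcal E_0\le p(1+s/t)+1/m,\qquad \mathcal E_+\le\kappa(1+s/t)+1/m.$$
Since $1+s/t\le3m'/m$ and $\kappa\le8k^2\Gamma/m$, the upper bounds follow.

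For the lower bounds, first use Theorem 2(a) with $A=I$ and $u=\min\{m-t,\,1+\lfloor s/t\rfloor\}$. Then $u\ge\frac12\min\{m,m'/m\}$, and
$$1-f-q_t\ge\Pr(S\text{ meets both }M\text{ and }H)\ge tu/m^2.$$
This settles $\mathcal E_0$. Increasing $\varepsilon$ cannot increase $f$, so it also settles $\mathcal E_+$ when $\Gamma m'<6m$.

Now assume $\Gamma m'\ge6m$. Take a graph attaining $\Gamma$, with $e_0\le m$ edges and $e_0/\Gamma$ vertices. It has a bipartite subgraph with $e_1\ge e_0/2$ edges. Because $\ell$ is odd, this subgraph has no cycle of length at most $\ell$. Take $\lceil t/e_1\rceil$ disjoint copies of it and delete edges until exactly $t$ remain. The result has $d\le(2t+e_0)/\Gamma\le2m/\Gamma$ vertices.

Since $t+s\ge m'/3$, we have $(t+s)/d\ge\Gamma m'/(6m)\ge1$. Apply Theorem 2(b) with $u=\min\{\lfloor m/4\rfloor,\lfloor(t+s)/d\rfloor\}$. Its matrix $A$ has the $(\ell,\alpha)$-lower-RIP for some $\alpha>0$. For every $\varepsilon>0$ satisfying (4), we obtain
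$$1-f-q_t\ge\Pr\big(|S\cap M|=|S\cap H|=1\big)=\frac{tu\binom{m-t-u}{k-2}}{\binom mk}\ge c_k\frac um,$$
where $c_k>0$ depends only on $k$, because $m-t-u\ge m/4$. Finally, $u\ge\min\{\lfloor m/4\rfloor,\ \Gamma m'/(12m)\}$. ■

There are graphs of arbitrarily large girth and degree [Erdős and Sachs, 1963], so $\Gamma_\ell(m)\to\infty$ for fixed $\ell$. By (23), the bound (5) therefore fails for unrestricted $B$, for every fixed $k\ge2$ and large $m$, however small the positive noise.

The Erdős girth conjecture is equivalent to $\Gamma_{2k+1}(m)\asymp m^{1/(k+1)}$. This is known for $k=2,3,5$ [Benson, "Minimal regular graphs of girths eight and twelve"; Wenger, "Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s"]. For example, take $k=2$ and $\ell=5$. A competitor that misses half the columns needs width of order $m^2$ to gain a constant fraction of the samples without noise. Under arbitrarily small noise, width of order $m^{5/3}$ is necessary and, for the worst $A$, sufficient.

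Several points remain open. For $\ell=2k$, our upper bound involves $\Gamma_{2k}$ while the construction gives $\Gamma_{2k+1}$, so the order of the correction is not determined there. For wide competitors, the factor $\omega$ in (4) can be exponential in $k$. The codes are random rather than explicit, and (3) is not optimized: for $k\le3$, GH2019 needs fewer samples than Corollary 1. We give no efficient way to compute the list in Corollary 2.
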